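# Density Personalized Group Query: A Bicriteria Scheme with ETH-Optimal Dependence on Treewidth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Density-Customized Social Group Query (DCSGQ) asks for a heaviest group in which the weighted degree of each member lies between that member's own two thresholds. Its existing approximation algorithm on tree decompositions has two shortcomings: i) the base of the exponential running time grows with the maximum degree and the thresholds, and ii) no matching lower bound is known. We address both. Given an $n$-vertex graph and a tree decomposition of width $\omega$, our deterministic algorithm `ProbeSel` returns a group at least as heavy as the optimum that meets all thresholds up to factors $1\pm\epsilon$. Up to a polynomial factor, it takes time $(\log\log n/\epsilon)^{O(\omega)}$, and hence time $(\log\omega/\epsilon)^{O(\omega)}$. The general rounding framework of Lampis gives $(\log n/\epsilon)^{O(\omega)}$ and $(\omega/\epsilon)^{O(\omega)}$. We then prove that the Exponential Time Hypothesis (ETH) excludes time $2^{o(\omega\log\log\omega)}n^{O(1)}$, already for $\epsilon=1/4$ and unit weights. Under ETH, the optimal dependence on treewidth is therefore $2^{\Theta(\omega\log\log\omega)}$ for every fixed $\epsilon\in(0,1/4]$.

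## 1 INTRODUCTION

Shen, Ko, Lee, Lee, and Yang [12] introduced DCSGQ to let each participant of a social activity bound her number of acquaintances in the group from both sides. Their main theorem [12, Theorem 2] concerns `FSGSel-TD`, a dynamic program on a tree decomposition $T$ of width $\omega$. It obtains weight $(1-\epsilon)\,OPT$, with a relative error $\epsilon$ in the density constraints, in time $O(\omega|T|2^{\omega}M^{2\omega})$. Here $M$ counts the values left after discretization with step $\epsilon\underline d_{\min}/\Delta$, where $\underline d_{\min}$ is the smallest lower threshold and $\Delta$ is the maximum degree. Two issues remain.

i) *Large tables.* One popular user is enough to make $M$ polynomial in $n$, and the running time then becomes $n^{\Theta(\omega)}$. The best general remedy in the literature is the geometric rounding of Lampis [10]. It pays a rounding error at each of the $\Theta(\log n)$ levels of a balanced decomposition, which leads to a dependence of $2^{O(\omega\log\omega)}$ for fixed $\epsilon$.

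ii) *No matching limit.* For fixed $\epsilon$, a constant number of bits tells approximately how far a degree is from its threshold. One would thus expect time $2^{O(\omega)}n^{O(1)}$ to be attainable. Lower bounds for exact degree constraints [11] do not exclude it.

We show that the right dependence lies strictly between these two bounds. Our contributions are as follows.

- We design `ProbeSel`, which obtains weight at least $OPT$ with thresholds relaxed by factors $1\pm\epsilon$. It runs in time $O^*((\log\log n/\epsilon)^{O(\omega)})$, whatever the degrees, weights, and thresholds are (Theorem 2).
- We prove that, under ETH, the exponent $O(\omega)$ cannot be improved to $o(\omega)$ with base $\log\log n$ or $\log\omega$, even for $\epsilon=1/4$ (Theorem 3). In particular, no single-exponential scheme exists.
- We show that the lower thresholds must be relaxed: with general edge weights, meeting them exactly is NP-hard at treewidth 3, even if the upper thresholds are relaxed (Theorem 1).

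Section 2 defines the problem, and Section 3 discusses earlier work. Section 4 presents the algorithm, Section 5 proves the lower bound, and Section 6 concludes.

## 2 PROBLEM FORMULATION AND ANALYSIS

Let $G=(V,E)$ have $n$ vertices, rational vertex weights $w(v)\ge0$, and rational edge weights $f(u,v)\ge0$. Each vertex has a *range* $[\underline d(v),\overline d(v)]$, where $0\le\underline d(v)\le\overline d(v)\le\infty$. An initiator $v_0$ and a hop count $h$ are given. The notation $O^*$ hides a fixed polynomial in the input length. Logarithms are binary, and are taken to be at least 2 in running times.

**Definition 1 ($\epsilon$-feasible group).** A *group* is a set $H\ni v_0$ of vertices within $h$ hops of $v_0$ in $G$. Let $d_H(v)$ be the total weight of the edges from $v$ to $H$. The group is *$\epsilon$-feasible* if
$$(1-\epsilon)\,\underline d(v)\le d_H(v)\le(1+\epsilon)\,\overline d(v)\qquad\text{for all }v\in H.$$
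It is *feasible* if it is $0$-feasible. $OPT$ is the largest weight of a feasible group.

**Problem: Approximate DCSGQ.**
**Given:** an instance as above, a tree decomposition of $G$ of width $\omega\ge1$, and $\epsilon\in(0,1/2]$.
**Find:** an $\epsilon$-feasible group of weight at least $OPT$. If no feasible group exists, either report this or return any $\epsilon$-feasible group.

Theorem 2 of [12] is stated with the lower thresholds met exactly. The next result explains why we relax both sides.

**Theorem 1.** *Fix $\epsilon<1/2$. On instances that have a feasible group, it is NP-hard to find a group $H$ with $\underline d(v)\le d_H(v)\le(1+\epsilon)\overline d(v)$ for all $v\in H$. This holds even for treewidth at most 3 and thresholds in $\{1,2,3\}$.*

*Proof.* Take a Partition instance $s_1,\dots,s_p$, scaled to have sum 2. Create a path $v_0,\dots,v_{p+1}$. Add unit-weight edges $v_0a$ and $v_{p+1}b$, and unit-weight edges $v_ic_i$, $c_ia_i$, $c_ib_i$ for $1\le i\le p$. Add edges $a_ia$ and $b_ib$ of weight $s_i$. Deleting $a$ and $b$ leaves a tree.

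Both thresholds of a path vertex equal its degree. Each $c_i$ has range $[2,2]$, each $a_i$ and $b_i$ has range $[1,3]$, and $a,b$ have range $[2,3]$.

A group as in the statement contains the path, $a$, $b$, every $c_i$, and exactly one of $a_i,b_i$ for each $i$. The lower thresholds of $a$ and $b$ force both sides of this partition to have sum 1. Conversely, an equal partition gives a feasible group. □

On these instances $M$ is polynomial in $n$. Unless P = NP, the exact lower thresholds in [12] can thus hold only for the discretized edge weights. Discretization shifts a degree by up to $\epsilon\underline d_{\min}$, which is the kind of loss that Definition 1 allows.

## 3 RELATED WORK

**Approximation schemes on tree decompositions.** The closest work is that of Lampis [10]. He stores counters as powers of $1+\epsilon/O(\log n)$ and obtains time $O^*((\log n/\epsilon)^{O(\omega)})$ for Bounded Degree Deletion and for capacitated problems, with optimal cost and violation $1+\epsilon$. That paper does not treat DCSGQ, but its method is the natural benchmark here. Later schemes for defective coloring [4] and capacitated vertex cover [7] also have $\log n$ in the base. Bamas, Li, and Rohwedder [2] handle arbitrary packing constraints on dynamic programs, with superconstant violation.

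**Lower bounds.** Lampis and Vasilakis [11] show that, under the Strong ETH, deletion to maximum degree $d\ge1$ cannot be solved in time $O^*((d+2-\zeta)^{\omega})$ for any $\zeta>0$. This problem is DCSGQ with ranges $[0,d]$ and an initiator attached by zero-weight edges, and $\epsilon=1/(d+1)$ makes the approximation exact. So the base must grow with $1/\epsilon$. For fixed $\epsilon$, this argument gives only $2^{\Omega(\omega)}$.

**Tools.** Our algorithm uses Lampis's rounding, the tree balancing of [6], and clusters with two boundaries as in top trees [1]. Lemma 2 is a quantized version of Blackwell's approachability argument [5]. Our reduction adds up messages intended for receivers with different side information, as in index coding [3]. It tests consistency through an error-correcting code, a device familiar from gap reductions such as [9].

**Summary.** The algorithm is new in controlling two-sided errors through a few linear forms on the deep levels of the decomposition. The reduction is new in making a counter of constant accuracy carry $\Omega(\log\log\omega)$ bits.

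## 4 ALGORITHM WITH PROBES (PROBESEL)

`ProbeSel` needs an individual degree to be accurate over only $O(\log\log n+\log(1/\epsilon))$ levels of merging. Below those levels, it preserves a few weighted sums of degrees with high accuracy. It tries all choices of the weights, and we show that some choice makes the errors of different parts cancel.

### 4.1 Balanced Decomposition and Clusters

Delete the vertices more than $h$ hops from $v_0$, and assume that $1/\epsilon$ is an integer. By [6], the decomposition can be converted in polynomial time into a rooted binary one of depth $O(\log n)$ whose bags have size at most $k=3\omega+3$. After replacing each node by a constant-size tree of copies, we may assume that every inner node has two children, the root is an inner node, and every bag appears at a leaf.

Let $D=O(\log n)$ be the largest number of nodes on a root-to-leaf path. Let $L$ be the set of leaves, so $|L|\le2^D$, and let $L_a$ be the set of leaves in the subtree of $a$. The *top* of a vertex is the highest node whose bag contains it.

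**Definition 2 (Cluster).** A *cluster* is a set $C=L_a$, or a set $C=L_a\setminus L_b$ with $b$ a proper descendant of $a$. A vertex *occurs* in $C$ if it lies in the bag of a leaf of $C$. Such a vertex is a *boundary* vertex if it also occurs in $L\setminus C$, and is *closed* in $C$ otherwise. Let $\Pi(C)$ be the set of nodes $u$ for which $L_u$ meets both $C$ and $L\setminus C$. A vertex is *visible* in $C$ if its top lies in $\Pi(C)$.

There are polynomially many clusters. Boundary vertices lie in the bags of $a$ and $b$, so there are at most $2k$ of them. The set $\Pi(C)$ consists of the proper ancestors of $a$ (first type) or of $b$ (second type), so it is a possibly empty path from the root. The definitions give the following.

**Observation 1.** Boundary vertices are visible. Moreover, let $v$ occur in a cluster $C'\subseteq C$. If $v$ is visible in $C$, it is visible in $C'$. If it is a boundary vertex of $C$, it is one of $C'$.

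**Lemma 1.** *Let $W$ be a nonnegative weighting of the leaves, and let $r\ge1$. Every cluster $C$ can be divided, by a binary hierarchy of clusters of height at most $4r$, into at most $5^r$ pieces. Each piece is a singleton or has weight at most $2^{-r}W(C)$.*

*Proof.* By iteration it suffices to treat $r=1$ and $W(C)>0$. Empty sets are omitted below.

If $C=L_a$, take the deepest $u$ in the subtree of $a$ with $W(L_u)>W(C)/2$. Split off $L_a\setminus L_u$. Unless $u$ is a leaf, split $L_u$ between its children.

If $C=L_a\setminus L_b$, take the deepest $u$ on the path from $a$ to $b$ with $W(L_u\setminus L_b)>W(C)/2$. Let $u'$ be its child toward $b$, and $u''$ its other child. Split off $L_a\setminus L_u$, split the rest into $L_{u'}\setminus L_b$ and $L_{u''}$, and apply the first case to $L_{u''}$. □

### 4.2 Design of ProbeSel

Set
$$N=D^2,\qquad \beta=\frac{\epsilon}{40},\qquad \eta=\frac{\beta^2}{160N},\qquad r=\Big\lceil\log\frac{3N}{\eta^2}\Big\rceil,\qquad m=5^r,$$
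$$\sigma=\Big\lfloor\frac{D}{\log(1/\eta)}\Big\rfloor,\qquad \delta=\frac{\beta}{8r},\qquad \gamma=\frac{\eta}{8r(\sigma+1)}.$$
Let $A$ consist of $0$ and the integer powers of $1+\beta$ in $[\eta/3,2m]$.

**Counters.** Each vertex $v$ has two *counters* $v^+$ and $v^-$, which inherit the terms of Definition 2 from $v$. Color the counters with $\chi=\lceil2k/D\rceil$ colors so that each node is the top of at most $D$ counters of each color. A cluster then has at most $N$ visible counters of each color.

**Partial solutions.** Assign each vertex and each edge to one leaf whose bag contains it. A *choice* at a leaf $\ell$ is a pair $S'\subseteq S$ of subsets of its bag, where $S$ is the set of selected vertices. For $v\in S$, let $d_\ell(v)$ be the weight of the edges assigned to $\ell$ that join $v$ to $S$. We require $d_\ell(v)\le\overline d(v)$ for $v\in S$, and $v_0\in S$ if $v_0$ is in the bag. The choice places the following *loads*:

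- $d_\ell(v)/\overline d(v)$ on $v^+$, if $v\in S$ and $0<\overline d(v)<\infty$;
- $\min\{1,d_\ell(v)/\underline d(v)\}$ on $v^-$, if $v\in S'$ and $\underline d(v)>0$.

All other loads are zero. Every load is rounded down to a multiple of $\beta2^{-D}$, which costs each counter at most $\beta$ in total.

A *partial solution* $y$ on $C$ consists of one choice for each leaf of $C$, such that the choices agree on which vertices are selected. We write $y(c)$ for the total load on counter $c$, and $w(y)$ for the weight of the selected vertices assigned to leaves of $C$. We call $y$ *admissible* if $y(c)\le3$ for all $c$, and every selected closed vertex $v$ satisfies
$$y(v^+)\le1+32\beta,\qquad\text{and}\qquad y(v^-)\ge1-32\beta\ \text{ if }\underline d(v)>0.$$

**Definition 3 (Probe).** A *probe* of rank $s\in\{0,\dots,\sigma\}$ on $C$ specifies:

- For each color, a division of an initial segment of $\Pi(C)$ into $s$ consecutive, possibly empty subpaths. The counters of that color whose tops lie on one subpath form a *bundle*.
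- Coefficients $(a^0_c,a^1_c,a^2_c)\in A^3$ for each boundary counter $c$. Closed counters have coefficients $(1,0,0)$.
- At most $s\chi$ boundary counters, called *pinned*.

The *forms* of the probe are $y(c)$ for each pinned $c$, and $\sum_{c\in B}a^j_c\,y(c)$ for each bundle $B$ and $j\in\{0,1,2\}$. Counters that do not occur in $C$ contribute zero.

To restrict a probe to a cluster $C'\subseteq C$, intersect its subpaths with $\Pi(C')$ and keep the coefficients and pins of the counters occurring in $C'$. By Observation 1, the result is a probe, and these counters keep their bundles. Hence every form is additive over disjoint subclusters.

**Definition 4 (Key).** The *key* of $y$ under a probe consists of:

- the set of selected boundary vertices;
- $\lfloor\log_{1+\delta}(y(c)+m^{-2})\rfloor$ for each boundary counter $c$;
- $\lfloor\log_{1+\gamma}\phi(y)\rfloor$ for each form $\phi$, with a special symbol when $\phi(y)=0$.

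**Algorithm 1** `ProbeSel`

1. For each singleton $C$, let $F(C)$ contain all admissible partial solutions on $C$.
2. For each other cluster $C$, in order of increasing size:
   - The *candidates* are the admissible partial solutions $y_1\cup y_2$, where $C$ is the disjoint union of clusters $C_1,C_2$, and $y_1\in F(C_1)$, $y_2\in F(C_2)$.
   - For each probe on $C$ and each key attained under it, put one heaviest candidate with that key into $F(C)$.
3. Return the vertices selected by a heaviest member of $F(L)$. If $F(L)$ is empty, report infeasibility.

### 4.3 Derivation of the Error Bounds

We first show that, for small increments, the total load and one coarsely specified linear form suffice to control every coordinate. Write $z_+=\max\{z,0\}$.

**Lemma 2.** *Let $x_1,\dots,x_p$ be nonnegative vectors with at most $N$ coordinates, such that $\|x_i\|_1\le\eta$ and $\|\sum_ix_i\|_\infty\le2$. In round $i$ we announce a vector $\lambda_i$. Each of its entries is zero or, up to sign, a power of $1+\beta$ in $[\eta,1]$. An opponent answers with a vector $y_i\ge0$ satisfying*
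$$\|y_i\|_1\le2\|x_i\|_1,\qquad \langle\lambda_i,y_i-x_i\rangle\le\eta\|x_i\|_1 .$$
*We can guarantee $\|\sum_i(y_i-x_i)\|_\infty\le6\beta$, while announcing $\lambda_i(c)=0$ whenever $x_j(c)=y_j(c)=0$ for all $j<i$.*

*Proof.* Let $X,Y$ be the sums over the rounds played so far. Define
$$E^\pm_c=\pm(Y_c-X_c)-\beta(X_c+Y_c),\qquad \Phi=\sum_c\big((E^+_c)_+^2+(E^-_c)_+^2\big),$$
and $g_c=(E^+_c)_+-(E^-_c)_+$. At most one of $E_c^+,E_c^-$ is positive. We maintain $\Phi\le80\eta\|X\|_1$. Since $80\eta\|X\|_1\le160\eta N=\beta^2$, this gives $|g_c|\le\beta$.

Announce $\lambda_i(c)=0$ if $|g_c|<\eta$. Otherwise, round $|g_c|$ up to a power of $1+\beta$ and keep the sign of $g_c$. Then $|g_c-\lambda_i(c)|\le\beta|g_c|+\eta$.

Each $E^\pm_c$ changes by at most $2(x_i(c)+y_i(c))$. By the inequality $(a+b)_+^2\le a_+^2+2a_+b+b^2$, the increase of $\Phi$ is at most
$$\begin{aligned}
&2\langle g,y_i-x_i\rangle-2\beta\sum_c|g_c|\,(x_i(c)+y_i(c))+8\|x_i+y_i\|_1^2\\
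&\quad\le2\langle\lambda_i,y_i-x_i\rangle+2\eta\|x_i+y_i\|_1+8\|x_i+y_i\|_1^2\\
&\quad\le(2+6+72)\,\eta\|x_i\|_1 .
\end{aligned}$$
This proves the invariant. At the end, $|Y_c-X_c|\le\beta(X_c+Y_c+1)$. As $X_c\le2$, we get $Y_c\le3$, and then $|Y_c-X_c|\le6\beta$. □

Suppose now that a feasible group exists, and fix an optimal one. It defines a *reference solution* $x$ on $L$ as follows. Select its members. For each member $v$ with $\underline d(v)>0$, put $v$ into $S'$ at an inclusion-minimal set of leaves whose unrounded loads on $v^-$ sum to at least 1. By minimality, this sum is at most 2. Therefore
$$x(c)\le2\ \text{ for all }c,\qquad x(v^+)\le1,\qquad x(v^-)\ge1-\beta, \tag{1}$$
where the last bound applies to members with $\underline d(v)>0$. Each restriction $x_C$ of $x$ to a cluster is admissible.

A probe of rank $s$ on $C$ is *light* if $|C|\le\eta^s2^D$, all coefficients $a^0_c$ are at least $1/3$, and $\sum_{c\in B}a^0_c\,x_C(c)\le\eta$ for every bundle $B$.

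Write $a\sim_\kappa b$ if $a\le\kappa b$ and $b\le\kappa a$. Put $\kappa_s=(1+\gamma)^{4r(\sigma+1-s)}$. Our parameters give $\kappa_s\le1+\eta$ and $(1+\delta)^{4r}\le1+\beta$.

**Lemma 3.** *Let $\pi$ be a light probe of rank $s$ on a cluster $C$ with $|C|\ge2$. Then some $y\in F(C)$ satisfies:*

*(a) $y$ selects the same boundary vertices as $x_C$, and $w(y)\ge w(x_C)$;*

*(b) $\phi(y)\sim_{\kappa_s}\phi(x_C)$ for every form $\phi$ of $\pi$;*

*(c) $|y(c)-x_C(c)|\le9\beta\,(x_C(c)+1/m)$ for every unbundled boundary counter $c$.*

*Proof.* We use induction on $|C|$.

**Step 1: Splitting.** Let $I$ be the set of visible counters of $C$ that $\pi$ leaves unbundled. For a boundary counter $c\in I$, let $\nu_c$ be the least power of $1+\beta$ that is at least $1/(x_C(c)+1/m)$. For the other $c\in I$, let $\nu_c=1$. Then $1/3\le\nu_c\le2m$ and $\nu_cx_C(c)\le2$.

Apply Lemma 1 with
$$W(\ell)=\frac1{|C|}+\frac1\chi\sum_{c\in I}\nu_c\,x_{\{\ell\}}(c)\qquad(\ell\in C).$$
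We obtain pieces $C_1,\dots,C_p$ with $p\le m$. Since $W(C)\le1+2N\le3N$, every non-singleton piece has $W(C_i)\le\eta^2$. Such a piece has $2\le|C_i|\le\eta|C|\le\eta^{s+1}2^D$, so its existence implies $s+1\le\sigma$.

Call a color *heavy* in a non-singleton piece $C_i$ if the sum of $\nu_cx_{C_i}(c)$ over its counters in $I$ exceeds $\eta$. At most $\eta\chi$ colors are heavy in $C_i$.

**Step 2: Choosing solutions for the pieces.** We choose $y_i\in F(C_i)$ for $i=1,\dots,p$ in order. For a singleton, take $y_i=x_{C_i}$.

For each color, we play the game of Lemma 2 on its counters in $I$. The rounds are the non-singleton pieces in which the color is not heavy. The two vectors of such a round are $(\nu_cx_{C_i}(c))_c$ and $(\nu_cy_i(c))_c$.

For a non-singleton $C_i$, restrict $\pi$ to $C_i$ and extend it to a probe $\pi_i$ of rank $s+1$, color by color.

- If the color is not heavy, append the unused part of $\Pi(C)\cap\Pi(C_i)$ as a new subpath. The new bundle lies in $I$ and contains every counter of $I$ of this color that occurs in $C_i$. Give these counters the coefficients $(\nu_c,\ \nu_c\lambda(c)_+,\ \nu_c(-\lambda(c))_+)\in A^3$, where $\lambda$ is the announced vector.
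- If the color is heavy, append an empty subpath. Pin the boundary counters of $C_i$ that have this color and lie in $I$.

A counter of $I$ that is closed in $C_i$ has $\nu_c=1$ and occurs in no earlier piece. Hence $\lambda(c)=0$, and its coefficients are $(1,0,0)$, as Definition 3 requires. At most $\eta\chi N\le\chi$ pins are added. Thus $\pi_i$ is a light probe that retains the restricted forms of $\pi$.

Let $y_i$ be given by induction. Property (b) for the three forms of a new bundle, together with $\kappa_{s+1}\le1+\eta$, shows that $y_i$ gives a legal answer in the corresponding game.

**Step 3: Adding the errors.** For a cluster $C'$ of the hierarchy, let $Z_{C'}(c)=\sum_{C_i\subseteq C'}y_i(c)$. Call a counter *open* if it occurs in $C$ and is closed in no piece. Let $c$ be open and unbundled in $\pi$.

If $c\in I$, the rounds of its game contribute an error of at most $6\beta/\nu_c$. In every other non-singleton piece where $c$ occurs, it is pinned. So
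$$|Z_C(c)-x_C(c)|\le6\beta/\nu_c+\eta\,x_C(c)\le7\beta/\nu_c. \tag{2}$$
If $c\notin I$, then $c$ is not visible in $C$, so no $\pi_i$ bundles it. Summing (c) over the pieces bounds its error by $9\beta(x_C(c)+1)$. In both cases,
$$|Z_C(c)-x_C(c)|\le27\beta. \tag{3}$$

**Step 4: Merging.** Let $C'$ have height $j$ in the hierarchy and contain $p'$ pieces. We show by induction on $j$ that some $y'\in F(C')$ satisfies (a) on $C'$, and
$$\phi(y')\sim_{\kappa_{s+1}(1+\gamma)^j}\phi(x_{C'})\quad\text{for all forms }\phi\text{ of }\pi, \tag{4}$$
$$y'(c)+p'm^{-2}\sim_{(1+\delta)^j}Z_{C'}(c)+p'm^{-2}\quad\text{for all boundary counters }c\text{ of }C'. \tag{5}$$
For a piece $C_i$, take $y_i$. Otherwise, let $\hat y$ be the union of the solutions found for the two children of $C'$. They agree on their common vertices by (a), so $\hat y$ is a partial solution satisfying (a). By additivity, it satisfies (4) with $j-1$ in place of $j$. It also satisfies (5) with $j-1$ for every counter that occurs in $C'$ and is closed in neither child.

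To see that $\hat y$ is admissible, we need only check these last counters. Each such counter $c$ is open, and its vertex is selected in $\hat y$ exactly when it is selected in $x$.

- If $\pi$ bundles $c$, lightness and (4) give $x_{C'}(c)\le3\eta$ and $\hat y(c)\le6\eta$.
- Otherwise, (3) gives $Z_{C'}(c)\le Z_C(c)\le2+27\beta$. Then (5) gives $|\hat y(c)-Z_{C'}(c)|\le\beta(Z_{C'}(c)+1/m)\le4\beta$.

In both cases $\hat y(c)\le3$. If $c$ is closed in $C'$, then $Z_{C'}(c)=Z_C(c)$ and $x_{C'}(c)=x_C(c)=x(c)$, so $|\hat y(c)-x(c)|\le31\beta$. By (1), $\hat y$ is admissible.

Hence $F(C')$ contains a solution $y'$ that is at least as heavy as $\hat y$ and has the same key under the restriction of $\pi$. Equality of keys preserves (a). It costs one factor $1+\gamma$ in (4) and one factor $1+\delta$ in (5). This completes the induction on $j$.

For $C'=C$ we have $j\le4r$, which gives (a) and (b). An unbundled boundary counter $c$ of $C$ is open and lies in $I$. By (2) and (5),
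$$|y'(c)-x_C(c)|\le\big(7\beta+\beta(1+7\beta)\big)\,(x_C(c)+1/m),$$
which gives (c). □

### 4.4 ProbeSel and Performance Analysis

**Theorem 2 (Performance bound and time complexity).** *If a feasible group exists, `ProbeSel` returns a group $H$ such that i) $w(H)\ge OPT$, and ii) $(1-\epsilon)\underline d(v)\le d_H(v)\le(1+\epsilon)\overline d(v)$ for all $v\in H$. Every group it returns satisfies ii). Its running time is*
$$O^*\big((\log\log n/\epsilon)^{O(\omega)}\big),\qquad\text{and hence also}\qquad O^*\big((\log\omega/\epsilon)^{O(\omega)}\big).$$

*Proof.* Every vertex is closed in $L$. After undoing the rounding of loads, each member of $F(L)$ therefore selects a group with
$$(1-32\beta)\,\underline d(v)\le d_H(v)\le(1+33\beta)\,\overline d(v).$$
For $\overline d(v)=0$, the upper bound follows from the definition of a choice. This proves ii). Lemma 3, applied to $L$ and the probe of rank 0, proves i).

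We next bound $|F(C)|$. Since $\sigma\le D$, the rank and the subpaths of a probe can be chosen in $2^{O(D\chi)}$ ways. There are at most $4k$ boundary counters. Each has $O(r/\beta)^3$ possible coefficient triples, is pinned or not, and has $O(r/\delta)$ possible key entries. Together with the selected boundary vertices, these contribute a factor $(r/\epsilon)^{O(k)}$.

A probe has at most $4\sigma\chi$ forms. On an admissible solution, a nonzero form value lies in $[\eta\beta2^{-D}/3,\,6mN]$. Each form thus has $O((D+r)/\gamma)=\eta^{-O(1)}$ possible key entries. All forms together contribute $\eta^{-O(\sigma\chi)}=2^{O(D\chi)}$.

As $D\chi\le2k+D$, we obtain $|F(C)|\le(r/\epsilon)^{O(k)}n^{O(1)}$, where $r=O(\log\log n+\log(1/\epsilon))$. The running time is polynomial in this bound, in $1/\epsilon$, and in the input length. This is the first estimate.

For the second, if $\omega\ge\sqrt{\log n}$, then $\log\log n\le2\log\omega$. Otherwise, $(\log\log n)^{O(\omega)}=n^{o(1)}$. □

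## 5 MATCHING LOWER BOUND

ETH [8] states that, for some $c>0$, 3-SAT with $n_0$ variables cannot be solved in time $O(2^{cn_0})$. We reduce 3-SAT to instances of width $O(n_0/\log\log n_0)$. The notation of Section 4 is not used here.

The idea is that a counter shared by $t^a$ branches of a tree leaves each branch a $t^{-a}$ share of its capacity. The exponent $a$ survives a constant-factor error, so the counter transmits $a$ to these branches. The difficulty is to realize all patterns of exponents with few branches.

### 5.1 Encoding Messages by Shared Counters

Let the formula have $n_0$ variables, with $n_0$ sufficiently large. Set
$$q=\lfloor\tfrac15\log\log n_0\rfloor,\qquad t=2^q,\qquad P=t^2,\qquad Q=t^{t-1},\qquad \Sigma=\{0,\dots,t-1\}.$$
Then $Q\le2^P$ and $P^2\le(\log n_0)^{4/5}$. Hence $Q^{3P}$ and $t^{P^2}$ are both $n_0^{o(1)}$.

A *message* is a matrix $\mu\in\Sigma^{P\times P}$. We extend it by *mirror* entries $\mu_{i,P+z}=t-1-\mu_{i,z}$. A *label* is a pair $(c,e)\in\mathbb Z_Q^{P}\times\mathbb Z_Q^{2P}$. The message $\mu$ *activates* the $Q^P$ labels that satisfy
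$$e_z=\sum_{i=1}^Pt^{\mu_{i,z}}c_i\pmod Q\qquad\text{for all }z\in[2P].$$
For $(i,z)\in[P]\times[2P]$, the *$(i,z)$-class* of a label is the tuple $((c_j)_{j\ne i},e_z)$. There are $Q^P$ possible classes for each $(i,z)$.

**Lemma 4.** *Each $(i,z)$-class is shared by either none or exactly $t^{\mu_{i,z}}$ of the labels activated by $\mu$.*

*Proof.* An activated label is determined by $c$. Fixing its class fixes all $c_j$ with $j\ne i$, as well as the value of $t^{\mu_{i,z}}c_i$ modulo $Q$. Since $t^{\mu_{i,z}}$ divides $Q$, multiplication by it has a kernel of size $t^{\mu_{i,z}}$ in $\mathbb Z_Q$. □

A message has $qP^2$ bits, whereas a label has at most $3P^2$ bits. This gap is the source of the lower bound.

### 5.2 Construction of the Instance

**Blocks and checks.** Divide the variables into $q$ blocks of size at most $\lceil n_0/q\rceil$. Let $\ell$ be the least multiple of $P^2$ with $\ell q/4\ge\lceil n_0/q\rceil$. Put $K=q\ell=\Theta(n_0/q)$ and $R=K/P^2$.

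At most $2^\ell t^{\ell/2}$ words of $\Sigma^\ell$ are at Hamming distance less than $\ell/2$ from a given word. A greedy search therefore finds, in time $2^{O(K)}$, at least $t^{\ell/2}2^{-\ell}\ge2^{\ell q/4}$ words at pairwise distance at least $\ell/2$. Encode the assignments of each block by distinct words of this code. Name the $K$ positions of the $q$ concatenated words by triples $(g,i,z)$, with $0\le g<R$ and $i,z\in[P]$. Each level $g$ then holds one message.

A *check* is a set of three blocks, so each block lies in $J=\binom{q-1}{2}$ checks. A *local assignment* of a check sets the variables of its blocks and satisfies all clauses contained in them. It *claims* the symbols of its three codewords at their positions. If it claims $a$ at $(g,i,z)$, it also claims $t-1-a$ at the mirror position $(g,i,P+z)$.

**Selectors and counters.** Take a rooted tree of depth $R$ in which every inner node has one child for each label. It has $Q^{3PR}\le2^{3K}$ leaves.

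Each inner node gets one *selector* vertex, and each leaf gets one selector for each check. The selector of the root is $v_0$ and has range $[1,1]$. All other selectors have range $[2,2]$.

An inner node $u$ of depth $g$ also gets a *counter* vertex for each $(i,z)\in[P]\times[2P]$ and each $(i,z)$-class. Its range is $[1,U_g]$, where
$$U_g=J\cdot Q\cdot Q^{P(R-g-1)}.$$
For each $(i,z)$, a proper descendant of $u$ *inherits* one of these counters as its $(g,i,z)$-counter. It is the one for the class of the label of the child of $u$ leading to that descendant.

**Options.** Each selector has *options*, and each option has a list of *targets*.

- The selector of an inner node has one option for each message $\mu$. Its targets are this selector and all selectors of the children whose labels $\mu$ activates, once each.
- The selector of a check at a leaf has one option for each local assignment. This selector is a target once. For each claim $a$ at a position or mirror position $(g,i,z)$, the leaf's $(g,i,z)$-counter is a target $Q/t^a$ times.

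An option is realized as a path with one vertex for each entry of its list, adjacent to that target. Both thresholds of a path vertex equal its degree, which is at most 3.

All vertex and edge weights are 1, and $h=n$. The graph has $n=2^{O(K)}$ vertices and is built in time $2^{O(K)}$.

**Width.** Give each tree node a bag containing its inherited counters, its own counters, its selectors, and the selectors of its children. The bags containing any one selector or counter form a subtree. All targets of an option lie in the bag of its node. For each option, attach a chain of copies of that bag, each extended by two consecutive vertices of the option's path. The resulting tree decomposition has width at most $2K+n_0^{o(1)}$, and the width is $\Theta(K)$.

### 5.3 Analysis of the Reduction

**Lemma 5.** *If the formula is satisfiable, a feasible group exists. If a $1/4$-feasible group exists, the formula is satisfiable.*

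*Proof.* Suppose first that a satisfying assignment is given, and let $\mu^g$ be level $g$ of its encoding. Call the root *active*. At each active inner node of depth $g$, take the option $\mu^g$ and call the children it activates active. At each active leaf, take the options given by the assignment. Let $H$ consist of the paths of these options and their targets.

The set $H$ is connected, and its path vertices and selectors meet their ranges. Consider a counter in $H$ for $(g,i,z)$, and let $a=\mu^g_{i,z}$. By Lemma 4, it is inherited by $t^aQ^{P(R-g-1)}$ active leaves. Each of them gives it $JQ/t^a$ neighbors in $H$. Its degree is thus $U_g$, so $H$ is feasible.

Conversely, let $H$ be $1/4$-feasible. Degrees are integers, so the ranges $[1,1]$, $[2,2]$, and $[3,3]$ are met exactly. In particular, if $H$ contains one vertex of an option, it contains the whole path and all its targets. We then say that the option is *taken*.

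Exactly one option of $v_0$ is taken. Suppose exactly one option of an inner node is taken, and it activates a certain child. Each selector of that child lies in $H$ and has exactly one neighbor in $H$ among the parent's options. So exactly one of its own options is taken. Starting from the root, this defines the *active* nodes, a message at each active inner node, and a local assignment for each check at each active leaf. Every active inner node has $Q^P$ active children.

Fix an active inner node $u$ of depth $g$ with message $\mu$. Fix $(i,z)\in[P]\times[2P]$, and let $a=\mu_{i,z}$. The checks at the active leaves below $u$ make $JQ^{P(R-g)}$ claims $a'$ at $(g,i,z)$. By Lemma 4, these claims use $Q^P/t^a$ counters. All of these counters lie in $H$, so
$$\sum_{\text{claims }a'}\frac{Q}{t^{a'}}\le\frac{Q^P}{t^a}\cdot\frac54\,U_g .$$
Equivalently, the average of $t^{a-a'}$ over the claims is at most $5/4$. Hence at most a $5/(4t)$ fraction of them have $a'<a$. For $z\le P$, the same bound at the mirror position covers the claims with $a'>a$. So at most a $3/t$ fraction of the claims at $(g,i,z)$ differ from $a$.

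For an active leaf, the messages of its ancestors form a word in $\Sigma^K$. Its checks make $JK$ claims at the original positions. Averaged over the active leaves, the number of these claims that disagree with the leaf's word is at most
$$3JK/t\le3q^3\ell/2^q<\ell/2 .$$
Choose an active leaf with fewer than $\ell/2$ disagreements. Two of its checks that share a block claim codewords at distance less than $\ell/2$ for that block, so they assign it identically. The local assignments at this leaf therefore combine into one assignment. Every clause lies within some check, so this assignment satisfies the formula. □

**Theorem 3 (Optimality).** *Assume ETH. Consider DCSGQ instances with unit vertex and edge weights, supplied with a tree decomposition of width $\omega$. No algorithm distinguishes those having a feasible group from those having no $1/4$-feasible group in time*
$$(\log\omega)^{o(\omega)}\,n^{O(1)}\qquad\text{or}\qquad(\log\log n)^{o(\omega)}\,n^{O(1)}.$$
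*Hence neither running time is possible for Approximate DCSGQ with any fixed $\epsilon\le1/4$.*

*Proof.* The constructed instance has $\omega=\Theta(K)$ and $n=2^{O(K)}$, where $K=\Theta(n_0/q)$. Both $\log\omega$ and $\log\log n$ are $O(\log n_0)=2^{O(q)}$. By Lemma 5, either algorithm would decide the formula in time $2^{o(Kq)}\cdot2^{O(K)}=2^{o(n_0)}$, contradicting ETH. □

## 6 CONCLUSION

With thresholds relaxed by factors $1\pm\epsilon$ for a fixed $\epsilon\in(0,1/4]$, DCSGQ can be answered with no loss in weight in time $O^*(2^{O(\omega\log\log\omega)})$. Under ETH, this is optimal up to the constant in the exponent, even if only feasibility is asked. The results are asymptotic. We have not optimized that constant or implemented `ProbeSel`, and `FSGSel-TD` remains faster when its parameter $M$ is small.

## REFERENCES

[1] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. 2005. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms* 1, 2 (2005), 243–264.

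[2] É. Bamas, S. Li, and L. Rohwedder. 2025. Randomized rounding over dynamic programs. arXiv:2511.03490.

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. 2011. Index coding with side information. *IEEE Trans. Inf. Theory* 57, 3 (2011), 1479–1494.

[4] R. Belmonte, M. Lampis, and V. Mitsou. 2018. Parameterized (approximate) defective coloring. In *STACS*. arXiv:1801.03879.

[5] D. Blackwell. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1 (1956), 1–8.

[6] H. L. Bodlaender and T. Hagerup. 1998. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.* 27, 6 (1998), 1725–1746.

[7] H. Chu and B. Lin. 2023. FPT approximation using treewidth: Capacitated vertex cover, target set selection and vector dominating set. In *ISAAC*. arXiv:2312.11944.

[8] R. Impagliazzo and R. Paturi. 2001. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62, 2 (2001), 367–375.

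[9] Karthik C. S., B. Laekhanukit, and P. Manurangsi. 2019. On the parameterized complexity of approximating dominating set. *J. ACM* 66, 5 (2019).

[10] M. Lampis. 2014. Parameterized approximation schemes using graph widths. In *ICALP*. arXiv:1311.2466.

[11] M. Lampis and M. Vasilakis. 2023. Structural parameterizations for two bounded degree problems revisited. In *ESA*. arXiv:2304.14724.

[12] C.-Y. Shen, S.-H. Ko, G.-S. Lee, W.-C. Lee, and D.-N. Yang. 2022. Density personalized group query. *PVLDB* 16, 4 (2022), 615–628.
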